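# Penalized Diffusion under Conflicting Constraints: A Phase Transition at Exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the penalized diffusion strategy of Towfic and Sayed computes when the agents' convex constraints have no common point. The natural target is the point of least cost among the points of least total violation. With step-size $\mu$ and penalty parameter $\eta=\mu^{-\theta}$, $0<\theta<1$, we show that the network reaches this target for $\theta<2/3$, and that this exponent is exact. At $\theta=2/3$ the network minimizes the sum of the cost and a convex potential generated by the topology and the conflict. For $\theta>2/3$ the potential overrides the cost, and the estimates can escape to infinity even without gradient noise. For squared-distance penalties, we classify the networks with independent, identically distributed, doubly-stochastic weights. Complete graphs with equal weights never undergo the transition. Every other fixed network undergoes it on some problem, but not on generic bounded ones. Every other random network undergoes it on a family of problems that is stable under translation of the constraint sets.

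## I. Introduction

Penalized diffusion [1] lets a network minimize a sum of convex costs subject to convex constraints, each known to a single agent. Every agent takes a stochastic gradient step, takes a step on its own penalty function, and averages with its neighbors. Since constraints are never exchanged, no agent knows beforehand whether they can all be met. Constraints built from separate measurements may well conflict.

The conflicting case has an unusual position in [1]. The limit of the penalized minimizer is set aside there as not meaningful. Yet Theorem 2 of [1], which bounds the mean-square distance to that minimizer by $O(\mu)+O((\mu\eta)^2)$, is stated without a feasibility hypothesis. The limit does have an established meaning, as the best point of least violation [2]–[4]. One might therefore expect the recommended rule $\eta=\mu^{-\theta}$, $0<\theta<1$, to find this point when the constraints conflict.

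The later analyses of penalized and regularized diffusion in [5], [6] assume feasibility. Iterative regularization methods [7], [8] do cover hierarchical problems, under a condition that corresponds to $\theta<1/2$. We know of no work that finds the admissible range or says what happens outside it.

We answer both questions. The deciding quantity is $\mu^2\eta^3$. Theorem 1 proves convergence when it tends to zero, with no constraint qualification and for fixed or random topologies. Theorem 2 identifies the problem that the network solves otherwise. Theorems 3 and 4 determine which networks are affected. In particular, random link failures can turn an exceptional failure into a robust one.

**Notation.** Boldface denotes random quantities, and $\|\boldsymbol x\|_{\rm ms}=(\mathbb E\|\boldsymbol x\|^2)^{1/2}$. For a block vector $x=\mathrm{col}\{x_1,\ldots,x_N\}$, the average of its blocks is $\bar x$. We put $\Pi=I_N-\mathbb 1\mathbb 1^{\mathsf T}/N$. The constants $C$, and those in $O(\cdot)$, may depend on the problem and the network but never on $\mu$ or $\eta$.

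## II. Background: Least-Violation Solutions

Consider $N\ge2$ agents. Agent $k$ has a strongly convex cost $J_k$ on $\mathbb R^M$ and a nonempty closed convex set $\mathbb W_k$. It also has a smooth convex penalty $p_k\ge0$ that vanishes exactly on $\mathbb W_k$. We call $p_k=\frac12\mathrm{dist}(\cdot,\mathbb W_k)^2$ the *distance penalty*. Define

$$J=\sum_kJ_k,\qquad P=\sum_kp_k,\qquad \mathbb S=\arg\min P,$$

$$w^\star=\arg\min_{w\in\mathbb S}J(w),\qquad w^o(\eta)=\arg\min_w\{J(w)+\eta P(w)\}.$$

If the constraints are compatible, then $\mathbb S=\bigcap_k\mathbb W_k$ and $w^\star$ is the usual constrained minimizer. Whenever $\mathbb S\ne\emptyset$, optimality of $w^o(\eta)$ gives

$$0\le\eta\,[P(w^o(\eta))-\min P]\le J(w^\star)-J(w^o(\eta)).\tag{1}$$

Hence $w^o(\eta)$ is bounded, and its cluster points as $\eta\to\infty$ lie in $\mathbb S$ and have cost at most $J(w^\star)$. It follows that $w^o(\eta)\to w^\star$. Exact minimization of the penalized cost thus handles conflicts correctly.

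## III. Conflicting Constraints over Networks

### A. Penalized Diffusion

The adapt-then-combine strategy of [1], with weights $\boldsymbol A_i=[\boldsymbol a_{\ell k}(i)]$ and gradient noise $\boldsymbol v_{k,i}$, is

$$\begin{aligned}
\boldsymbol\zeta_{k,i}&=\boldsymbol w_{k,i-1}-\mu\,[\nabla J_k(\boldsymbol w_{k,i-1})+\boldsymbol v_{k,i}],\\
\boldsymbol\psi_{k,i}&=\boldsymbol\zeta_{k,i}-\mu\eta\,\nabla p_k(\boldsymbol\zeta_{k,i}),\\
\boldsymbol w_{k,i}&=\sum_\ell\boldsymbol a_{\ell k}(i)\,\boldsymbol\psi_{\ell,i}.
\end{aligned}\tag{2}$$

Throughout, we write

$$c=\mu\eta,\qquad\kappa=\mu^2\eta^3=c^3/\mu .$$

The following heuristic motivates $\kappa$. Under a conflict, the individual penalty gradients do not vanish on $\mathbb S$, and they hold the agents a distance of order $c$ apart. Each penalty is therefore evaluated at a displaced point. The first-order effect of the displacement is constant on $\mathbb S$, but the second-order effect need not be. It moves the network along $\mathbb S$ by order $c^3$ per iteration, whereas the costs move it by order $\mu$.

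### B. Comparison with Iterative Regularization

Recursion (2) can be viewed as a distributed method for minimizing $P$, with step-size $c$ and regularizer $J/\eta$. The analyses in [7], [8], which concern related recursions with decaying parameters, require the step-size to be negligible relative to the regularization weight. Here that condition reads $\mu\eta^2\to0$. Theorem 1 requires only the *square* of the step-size to be negligible.

Disagreement is also known to act as a curvature regularizer in decentralized training [9], [10]. The potential found below is an effect of that kind. We obtain its exact steady-state form and the scale at which it overrides the objective.

### C. Comparison with Cyclic Projections

De Pierro's conjecture concerns under-relaxed cyclic projections onto sets without a common point. Baillon, Combettes and Cominetti [11] proved convergence under a stability condition on the fixed-point sets. Cominetti, Roshchina and Williamson [12] gave an oscillating counterexample in $\mathbb R^3$.

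That problem has no cost and no network, and so no competition between two parameters. Two of its ideas are nevertheless useful here. Lemma 3 adapts the stability condition of [11]. Our first example, like that of [12], combines parallel one-dimensional sets with a set whose shape varies along them.

## IV. Analysis Setup and Main Assumptions

### A. Main Assumptions

**Assumption 1 (Costs).** Each $J_k$ is $\nu$-strongly convex with $L$-Lipschitz gradient. After adding a constant, $J_k\ge0$.

**Assumption 2 (Penalties).** Each $\nabla p_k$ is $1$-Lipschitz, and $\mathbb S\neq\emptyset$.

Any other Lipschitz constant can be absorbed into $\eta$.

**Assumption 3 (Combination matrices).** The matrices $\boldsymbol A_i$, $i\in\mathbb Z$, are i.i.d. and doubly stochastic. For some $\rho<1$ and all $n\ge1$,

$$\mathbb E\|\boldsymbol A_1\cdots\boldsymbol A_n\Pi\|^2\le C\rho^{2n}.$$

This covers the fixed primitive matrices of [1]. It also holds whenever $\mathbb E\boldsymbol A_1\boldsymbol A_1^{\mathsf T}$ is irreducible, as for randomized pairwise gossip on a connected graph.

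**Assumption 4 (Gradient noise).** The initial iterates are deterministic. Given the iterates and combination matrices up to time $i-1$, the noise $\boldsymbol v_{k,i}$ has mean zero. Moreover, $\mathbb E\|\boldsymbol v_{k,i}\|^2\le\alpha\,\mathbb E\|\boldsymbol w_{k,i-1}\|^2+\sigma_v^2$.

These assumptions are in force from now on. A *schedule* is a sequence of pairs $(\mu,\eta)$ with $\eta\to\infty$ and $c\to0$. We say that *the estimates converge to $w$* if, along the schedule,

$$\limsup_{i\to\infty}\mathbb E\|\boldsymbol w_{k,i}-w\|^2\to0\quad\text{for every }k.$$

### B. Residuals and Displacements

Define

$$r_k=\nabla p_k(w^\star),\qquad q_k(w)=p_k(w)-p_k(w^\star)-r_k^{\mathsf T}(w-w^\star).$$

For block vectors, put $r=\mathrm{col}\{r_k\}$, $\mathcal J(x)=\sum_kJ_k(x_k)$, $p(x)=\sum_kp_k(x_k)$ and $q(x)=\sum_kq_k(x_k)$.

**Fact 1 (Residuals).** We have $\sum_kr_k=0$, $q_k\ge0$ and $\sum_kq_k=P-\min P$. Consequently $q_k=0$ and $\nabla p_k=r_k$ everywhere on $\mathbb S$. The constraints are compatible if and only if $r=0$.

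**Fact 2 (Smooth convex functions).** For $f\in\{p,q\}$, the standard inequalities

$$\|\nabla f(x)-\nabla f(y)\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle,\qquad\|\nabla f(x)\|^2\le2f(x)\tag{3}$$

hold. Hence $I-c\nabla f$ is nonexpansive for $c\le1$, and $\sqrt{2f}$ is $1$-Lipschitz. Minkowski's inequality then gives

$$\big|\sqrt{2\,\mathbb Ef(\boldsymbol x)}-\sqrt{2\,\mathbb Ef(\boldsymbol y)}\big|\le\|\boldsymbol x-\boldsymbol y\|_{\rm ms}.\tag{4}$$

The response of the network to the residuals is described by

$$\boldsymbol B_i=\sum_{j\le i}\boldsymbol A_i^{\mathsf T}\cdots\boldsymbol A_j^{\mathsf T}\Pi=\boldsymbol A_i^{\mathsf T}(\Pi+\boldsymbol B_{i-1}),\qquad\boldsymbol d=-(\boldsymbol B_0\otimes I_M)\,r.\tag{5}$$

The series converges in mean square by Assumption 3. We call the blocks $\boldsymbol d_k$ the *displacements*. They sum to zero and do not depend on the costs, the noise, $\mu$ or $\eta$.

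### C. The Network Potential

Consider the convex functions

$$Q_c(w)=c^{-2}\sum_k\mathbb E\,q_k(w+c\,\boldsymbol d_k).$$

Up to an additive constant, $J+\kappa Q_c$ equals $J(w)+\eta\sum_k\mathbb Ep_k(w+c\boldsymbol d_k)$. This is the penalized cost with displaced constraints.

As in variational selection theory [13], we pass to an epi-limit. Along a sequence $c\to0$, the functions $Q_c$ *epi-converge* to $Q$ if two conditions hold at every $w$:

- $\liminf Q_c(w_c)\ge Q(w)$ whenever $w_c\to w$;
- $Q_c(w_c)\to Q(w)$ for some *recovery sequence* $w_c\to w$.

Every sequence has an epi-convergent subsequence, and the limit is convex and lower semicontinuous [14, Ch. 7]. By (4), we have $0\le Q\le\frac12\mathbb E\|\boldsymbol d\|^2$ on $\mathbb S$ and $Q=+\infty$ elsewhere. We call $Q$ the *network potential*.

**Proposition 1 (Formula for the potential).** *Suppose that the following hold at every $w$ in the relative interior of $\mathbb S$:*

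1. *The limits $\phi_k(w;h)=\lim_{c\downarrow0}c^{-2}q_k(w+ch)$ exist for all $k$ and $h$.*
2. *Near $w$, the function $P-\min P$ is at least a positive multiple of $\mathrm{dist}(\cdot,\mathbb S)^2$.*

*Then $Q_c$ epi-converges to the same $Q$ along every sequence $c\to0$. On the relative interior of $\mathbb S$,*

$$Q(w)=\min_{u\in\mathbb R^M}\sum_k\mathbb E\,\phi_k(w;u+\boldsymbol d_k).\tag{6}$$

*Proof.* See Appendix B. ∎

Where $p_k$ is twice differentiable, $\phi_k(w;h)=\frac12h^{\mathsf T}\nabla^2p_k(w)h$.

## V. Main Convergence Results

**Theorem 1 (Below the threshold).** *Let $\eta\ge1$, $\mu\eta\le1$ and $\mu\le\min\{1/(2L),\ \nu/(\nu^2+2\alpha)\}$. Then*

$$\limsup_{i\to\infty}\mathbb E\|w^o(\eta)-\boldsymbol w_{k,i}\|^2\le C\left(\mu+(\mu\eta)^2+\mu^2\eta^3\,\mathbb E\|\boldsymbol d\|^2\right).\tag{7}$$

*In particular, the estimates converge to $w^\star$ along every schedule with $\mu^2\eta^3\to0$.*

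*Proof.* See Appendix A. ∎

For compatible constraints $\boldsymbol d=0$, so (7) confirms the bound of [1] with a constant that is uniform in $\eta$.

**Theorem 2 (At and above the threshold).** *Consider a schedule along which $\mu^2\eta^3\to\tau\in(0,\infty]$ and $Q_c$ epi-converges to $Q$.*

*(a) If $\tau<\infty$, the estimates converge to*

$$\arg\min_{w\in\mathbb S}\ \{J(w)+\tau Q(w)\}.$$

*(b) If $\tau=\infty$, then for every compact set $\mathbb K$ disjoint from $\arg\min Q$,*

$$\limsup_{i\to\infty}\Pr(\boldsymbol w_{k,i}\in\mathbb K)\to0.\tag{8}$$

*Thus the estimates escape to infinity in probability if $Q$ has no minimizer. If $\arg\min Q$ is nonempty and bounded, then (8) holds for every closed $\mathbb K$ disjoint from it.*

*Proof.* See Appendix B. ∎

The potential may be constant on $\mathbb S$, so it remains to decide when the transition actually occurs. Call the network *uniform* if, almost surely,

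$$\boldsymbol A_i=\boldsymbol\gamma_iI_N+(1-\boldsymbol\gamma_i)\mathbb 1\mathbb 1^{\mathsf T}/N$$

for a scalar $\boldsymbol\gamma_i$. In other words, all off-diagonal weights are equal at each instant.

**Theorem 3 (Exactness on every non-uniform network).** *Consider distance penalties.*

*(a) On a uniform network, the estimates converge to $w^\star$ for every problem and every schedule.*

*(b) On every other network there is a noise-free problem in $\mathbb R^3$, independent of $\mu$ and $\eta$, with the following properties. The costs are identical, and $w^o(\eta)=w^\star$ for all $\eta$. The estimates converge to $w^\star$ along a schedule if and only if $\mu^2\eta^3\to0$. They converge to a different point if $\mu^2\eta^3\to\tau\in(0,\infty)$. They escape to infinity in probability if $\mu^2\eta^3\to\infty$.*

*Proof.* See Appendix C for (a) and Sec. VI-A for (b). ∎

Part (b) shows that the bound of [1, Thm. 2] cannot hold uniformly in $\eta$ without feasibility.

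Fixed and random networks differ in how typical the failure is. For $z\in\mathbb R^{MN}$, let $\mathbb S(z)=\arg\min_w\sum_kp_k(w+z_k)$.

**Theorem 4 (Fixed versus random topology).**

*(a) Let the combination matrix be deterministic. The estimates converge to $w^\star$ along every schedule if*

$$\mathrm{dist}(w^\star,\mathbb S(z))\to0\quad\text{as }z\to0.\tag{9}$$

*This condition holds when $\mathbb S$ is a singleton, and for distance penalties of polyhedra. If $\mathbb S$ is bounded, it holds for the translated penalties $p_k(\cdot+z_k)$ for all $z$ outside a meager set.*

*(b) Let the network be neither deterministic nor uniform. After relabeling the agents, take $w=(a,b)\in\mathbb R^2\times\mathbb R^2$ and the distance penalties of*

$$\mathbb W_1=\{\|a\|+\|b\|\le1\},\qquad\mathbb W_k=\{a+b=m_k\},\quad k\ge2.\tag{10}$$

*Among the data $(m_2,\ldots,m_N)$ whose average has norm greater than one, there is an open set of full measure on which the following holds. The set $\mathbb S$ is a segment of length $\sqrt2$. Along every schedule with $\mu^2\eta^3\to\infty$, the estimates converge in probability to its midpoint, whatever the costs are.*

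*Proof.* See Appendix C for (a) and Sec. VI-B for (b). ∎

Translating the sets in (10) amounts to changing the $m_k$ and the origin. The behavior in (b) therefore survives all small translations.

**Remark 1.** The combine-then-adapt iterates of [1] are the vectors $\boldsymbol\psi_{k,i}$ of (2), up to initialization and an index shift. By (15) and (19) below, $\limsup_i\|\boldsymbol\psi_{k,i}-\boldsymbol w_{k,i-1}\|_{\rm ms}=O(c)$. All four theorems therefore hold for that strategy as well.

## VI. Examples

Call $(k,\beta)$ a *test pair* if $\beta\in\mathbb R^N$, $\mathbb 1^{\mathsf T}\beta=0$ and $\beta_k=0$.

**Lemma 1.** *A non-uniform network has a test pair for which $(\boldsymbol B_0\beta)_k$ is not almost surely zero. If the network is also not deterministic, it has a test pair for which $(\boldsymbol B_0\beta)_k$ has positive variance.*

*Proof.* Suppose that a matrix $X$ satisfies $X\mathbb 1=0$, $\mathbb 1^{\mathsf T}X=0$, and $(X\beta)_k=0$ for all test pairs. Its $k$-th row is then a combination of $\mathbb 1^{\mathsf T}$ and the $k$-th coordinate vector. Zero row sums give $X=\mathrm{diag}(\xi)\Pi$, and zero column sums force $\xi$ to be constant. Thus $X$ is a multiple of $\Pi$.

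Now let the network be non-uniform, and suppose that $(\boldsymbol B_0\beta)_k$ is almost surely constant for every test pair. With $B=\mathbb E\boldsymbol B_0$, the first paragraph gives $\boldsymbol B_i=B+\boldsymbol\xi_i\Pi$ for zero-mean scalars $\boldsymbol\xi_i$. On $\mathbb 1^\perp$, (5) becomes

$$B+\boldsymbol\xi_1I=\boldsymbol A_1^{\mathsf T}(I+B+\boldsymbol\xi_0I),$$

where $\boldsymbol A_1$ is independent of $\boldsymbol\xi_0$.

If $\boldsymbol\xi_0$ were not constant, then for almost every value $A$ of $\boldsymbol A_1$, the operator $A^{\mathsf T}(I+B+\xi I)-B$ would be scalar for two values of $\xi$. Subtracting would make $A^{\mathsf T}$ scalar on $\mathbb 1^\perp$, contrary to non-uniformity.

Hence $B=\boldsymbol A_1^{\mathsf T}(I+B)$ on $\mathbb 1^\perp$. If $(I+B)x=0$, this gives $Bx=0$ and so $x=0$. Therefore $\boldsymbol A_1^{\mathsf T}=B(I+B)^{-1}$ on $\mathbb 1^\perp$, and the network is deterministic. This proves the second claim. If all the constants $(B\beta)_k$ were zero, then $B$ would be scalar on $\mathbb 1^\perp$, and so would $\boldsymbol A_1^{\mathsf T}$. This proves the first claim. ∎

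In both examples, we relabel the agents so that the relevant test pair is $(1,\beta)$.

### A. Escape to Infinity: Proof of Theorem 3(b)

Identify $\mathbb R^3$ with the symmetric $2\times2$ matrices under the Frobenius norm. Let

$$\mathbb W_1=\{X\text{ positive semidefinite}\},\qquad\mathbb W_k=\left\{X_{11}=-\tfrac N{N-1},\ X_{12}=-\beta_k\right\},\quad k\ge2.$$

Put $X_s=\mathrm{diag}(-1,s)$ and $J_k(X)=\frac12\|X-X_1\|^2$. At $X_s$ with $s\ge0$, the penalty gradients are

$$r_1=\begin{bmatrix}-1&0\\0&0\end{bmatrix},\qquad r_k=\begin{bmatrix}1/(N-1)&\beta_k\\\beta_k&0\end{bmatrix},\quad k\ge2.$$

They sum to zero, and no other matrix produces these gradients. By Fact 1, $\mathbb S=\{X_s:s\ge0\}$. Since $X_1$ minimizes both $J$ and $P$, we have $w^o(\eta)=w^\star=X_1$.

Near $X_s$ with $s>0$, we have $p_1=\frac12\lambda_{\min}^2$, where

$$\lambda_{\min}(X_s+H)=-1+H_{11}-\frac{H_{12}^2}{1+s}+O(\|H\|^3).$$

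It follows that

$$\phi_1(X_s;H)=\tfrac12H_{11}^2+\frac{H_{12}^2}{1+s},\qquad q_k(X_s+H)=\tfrac12H_{11}^2+H_{12}^2,\quad k\ge2.$$

The second identity supplies the quadratic growth required in Proposition 1. With $\boldsymbol\delta=-\boldsymbol B_0\beta$, formula (6) reads

$$Q(X_s)=\text{const}+\min_{u\in\mathbb R}\Big\{\frac{\mathbb E(u+\boldsymbol\delta_1)^2}{1+s}+\sum_{k\ge2}\mathbb E(u+\boldsymbol\delta_k)^2\Big\}.\tag{11}$$

At the minimizing $u$, we have $\mathbb E(u+\boldsymbol\delta_1)^2>0$. Otherwise $\boldsymbol\delta_1=-u$ almost surely. Optimality and $\sum_k\boldsymbol\delta_k=0$ would then give $u=0$, contradicting the choice of the test pair.

Thus the convex function $s\mapsto Q(X_s)$ is strictly decreasing. It has no minimizer, and $J+\tau Q$ is minimized at some $s>1$ for every $\tau>0$. Theorems 1 and 2 give the three regimes. Necessity of $\kappa\to0$ follows by passing to a subsequence. ∎

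For a concrete case, take the path $1-2-3$ with weight $1/3$ on each edge, and let $\beta=(0,1,-1)$. Then $\boldsymbol\delta=(-1,0,1)$, and (11) gives $Q(X_s)=\text{const}+9/(4s+6)$. When $\mu^2\eta^3\to\tau<\infty$, the limit is $X_s$, where $s\ge1$ solves

$$(s-1)(2s+3)^2=3\tau.$$

### B. Robust Failure: Proof of Theorem 4(b)

Let $m$ be the average of $m_2,\ldots,m_N$. Let $e=m/\|m\|$, and let $f$ be $e$ rotated by a right angle. Put

$$\lambda=\frac{(N-1)(\|m\|-1)}{2N}>0,\qquad w_t=\big((t+\lambda)e,\ (1-t+\lambda)e\big),\quad0\le t\le1.$$

For $k\ge2$, we have $p_k=\frac14\|a+b-m_k\|^2$. Near $w_t$ with $0<t<1$, we have $p_1=\frac14(\|a\|+\|b\|-1)^2$.

At $w_t$, both halves of $\nabla p_1$ equal $\lambda e$, and both halves of $\nabla p_k$ equal $\frac12((1+2\lambda)e-m_k)$. These gradients sum to zero, so $w_t\in\mathbb S$. Conversely, Fact 1 shows that for any $w\in\mathbb S$, the point $w-\lambda(e,e)$ lies in the face of $\mathbb W_1$ exposed by $(e,e)$. Hence $\mathbb S=\{w_t:0\le t\le1\}$.

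For $h=(h_a,h_b)$ and $0<t<1$, Taylor expansion gives

$$\phi_1=\tfrac14\big(e^{\mathsf T}(h_a+h_b)\big)^2+\frac\lambda2\left[\frac{(f^{\mathsf T}h_a)^2}{t+\lambda}+\frac{(f^{\mathsf T}h_b)^2}{1-t+\lambda}\right],\qquad\phi_k=\tfrac14\|h_a+h_b\|^2.\tag{12}$$

The kernel of $\sum_k\phi_k$ is the direction $(e,-e)$ of $\mathbb S$. Since $P$ is $C^2$ near $w_t$, Proposition 1 applies. Split each term in (6) as

$$\mathbb E\phi_k(u+\boldsymbol d_k)=\phi_k(u+\mathbb E\boldsymbol d_k)+\mathbb E\phi_k(\boldsymbol d_k-\mathbb E\boldsymbol d_k).$$

In the first group of terms, the variable $f^{\mathsf T}(u_a-u_b)$ occurs only in the bracket of (12). Minimizing over it replaces the bracket by $(f^{\mathsf T}(h_a+h_b))^2/(1+2\lambda)$, which does not depend on $t$. Only the second group can depend on $t$, and we obtain

$$Q(w_t)=\text{const}+\frac{\lambda V}2\left[\frac1{t+\lambda}+\frac1{1-t+\lambda}\right],\qquad V=\mathrm{Var}\Big(\tfrac12\sum_{k\ge2}(\boldsymbol B_0)_{1k}\,f^{\mathsf T}m_k\Big).\tag{13}$$

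The quantity $\|m\|^2V$ is a polynomial in the data. By Lemma 1, it is positive when $m_k=2e+\beta_kf$. Hence $V>0$ on an open set of full measure. On that set, (13) has the unique minimizer $t=1/2$, and Theorem 2(b) applies. ∎

## VII. Conclusion

When the constraints may conflict, the range $0<\theta<1$ for $\eta=\mu^{-\theta}$ must in general be reduced to $0<\theta<2/3$. Beyond that range, the steady state is governed by a potential that depends on the constraints and the network but not on the costs. We have not determined which point is selected above the threshold when this potential has several minimizers, apart from the cases in Theorems 3(a) and 4(a).

## Appendix A: Proof of Theorem 1

Let $\boldsymbol{\mathcal A}_i=\boldsymbol A_i^{\mathsf T}\otimes I_M$ and $\boldsymbol\Phi_{i,j}=\boldsymbol{\mathcal A}_i\cdots\boldsymbol{\mathcal A}_j$. These matrices are nonexpansive. If $\boldsymbol y$ has zero block sum and is independent of $\boldsymbol A_j,\ldots,\boldsymbol A_i$, then

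$$\|\boldsymbol\Phi_{i,j}\boldsymbol y\|_{\rm ms}\le C\rho^{\,i-j+1}\|\boldsymbol y\|_{\rm ms}.\tag{14}$$

We follow the three-step division of [1], with a stationary trajectory in place of the fixed point.

### A. Existence of a Stationary Trajectory

The map $T=(I-c\nabla p)\circ(I-\mu\nabla\mathcal J)$ is a contraction with factor $1-\mu\nu$. The compositions $\boldsymbol{\mathcal A}_iT\cdots\boldsymbol{\mathcal A}_{i-n}T(0)$ therefore converge uniformly as $n\to\infty$. Their limit $\boldsymbol x_i$ is a bounded stationary process that depends only on $\{\boldsymbol A_j:j\le i\}$. It satisfies

$$\boldsymbol z_i=\boldsymbol x_{i-1}-\mu\nabla\mathcal J(\boldsymbol x_{i-1}),\qquad\boldsymbol x_i=\boldsymbol{\mathcal A}_i(\boldsymbol z_i-c\nabla p(\boldsymbol z_i)).$$

### B. Mean-Square Distance to the Stationary Trajectory

Let $\Delta_i=\mathbb E\|\boldsymbol w_i-\boldsymbol x_i\|^2$, where $\boldsymbol w_i=\mathrm{col}\{\boldsymbol w_{k,i}\}$. The penalty and combination steps are nonexpansive, so Assumption 4 gives

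$$\Delta_i\le[(1-\mu\nu)^2+2\alpha\mu^2]\,\Delta_{i-1}+\mu^2\big(2\alpha\,\mathbb E\|\boldsymbol x_0\|^2+N\sigma_v^2\big).$$

The bracket is at most $1-\mu\nu$. Therefore

$$\limsup_{i\to\infty}\Delta_i\le C\mu\,(1+\mathbb E\|\boldsymbol x_0\|^2).\tag{15}$$

### C. Bias Analysis

Put $x^o=\mathbb 1\otimes w^o(\eta)$ and $h=\nabla\mathcal J(x^o)+\eta\nabla q(x^o)$. The blocks of $h$ sum to zero. By (1) and (3), $\|\nabla q(x^o)\|^2\le C/\eta$, so $\|h\|^2\le C\eta$. Define

$$\boldsymbol u_i=-\sum_{j\le i}\boldsymbol\Phi_{i,j}(cr+\mu h),\qquad\boldsymbol u'=\boldsymbol u_0-\mu\nabla\mathcal J(x^o).$$

By (5) and (14),

$$\mathbb E\|\boldsymbol u_0\|^2+\mathbb E\|\boldsymbol u'\|^2\le C\big(c^2\,\mathbb E\|\boldsymbol d\|^2+\mu^2\eta\big).\tag{16}$$

Subtracting $\boldsymbol u_i$ removes the constant forcing from the error recursion. Indeed, set

$$\boldsymbol e_i=\boldsymbol x_i-x^o-\boldsymbol u_i,\qquad\boldsymbol G=\nabla\mathcal J(\boldsymbol x_0)-\nabla\mathcal J(x^o),\qquad\boldsymbol D=\nabla q(\boldsymbol z_1)-\nabla q(x^o),$$

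and let $\boldsymbol e'=\boldsymbol e_0-\mu\boldsymbol G$. Then

$$\boldsymbol e_1=\boldsymbol{\mathcal A}_1(\boldsymbol e'-c\boldsymbol D),\qquad\boldsymbol z_1-x^o=\boldsymbol e'+\boldsymbol u'.$$

Using (3) and $c\le1$, we get

$$\|\boldsymbol e_1\|^2\le\|\boldsymbol e'\|^2-c\|\boldsymbol D\|^2+2c\langle\boldsymbol D,\boldsymbol u'\rangle\le\|\boldsymbol e'\|^2-\tfrac c2\|\boldsymbol D\|^2+2c\|\boldsymbol u'\|^2.$$

Assumption 1 gives $2\langle\boldsymbol G,\boldsymbol x_0-x^o\rangle\ge\nu\|\boldsymbol x_0-x^o\|^2+\|\boldsymbol G\|^2/L$. Since $\mu\le1/(2L)$,

$$\begin{aligned}\|\boldsymbol e'\|^2&\le\|\boldsymbol e_0\|^2-\mu\nu\|\boldsymbol x_0-x^o\|^2-\tfrac\mu{2L}\|\boldsymbol G\|^2+2\mu\langle\boldsymbol G,\boldsymbol u_0\rangle\\&\le\|\boldsymbol e_0\|^2-\mu\nu\|\boldsymbol x_0-x^o\|^2+2\mu L\|\boldsymbol u_0\|^2.\end{aligned}$$

Combine the two inequalities, take expectations, and use $\mathbb E\|\boldsymbol e_1\|^2=\mathbb E\|\boldsymbol e_0\|^2$. After dividing by $\mu$ and applying (16), we find

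$$\nu\,\mathbb E\|\boldsymbol x_0-x^o\|^2+\tfrac\eta2\,\mathbb E\|\boldsymbol D\|^2\le C\big(\kappa\,\mathbb E\|\boldsymbol d\|^2+c^2\big).\tag{17}$$

Together with (15), this proves (7). ∎

### D. Further Estimates

Write the stationary recursion as

$$\boldsymbol x_i=\boldsymbol{\mathcal A}_i(\boldsymbol x_{i-1}-cr-\boldsymbol g_i),\qquad\boldsymbol g_i=\mu\nabla\mathcal J(\boldsymbol x_{i-1})+c\nabla q(\boldsymbol z_i).\tag{18}$$

Let $\epsilon^2=(1+\kappa)/\eta=\eta^{-1}+c^2$. By (17),

$$\|\boldsymbol x_0\|_{\rm ms}^2\le C(1+\kappa),\qquad\|\nabla q(\boldsymbol z_1)\|_{\rm ms}\le C\epsilon,\qquad\|\boldsymbol g_1\|_{\rm ms}+\|\boldsymbol z_1-\boldsymbol x_0\|_{\rm ms}\le Cc\epsilon.\tag{19}$$

Multiply (18) by $\Pi\otimes I_M$ and iterate. Since $\boldsymbol g_j$ is independent of $\boldsymbol A_j,\boldsymbol A_{j+1},\ldots$, inequality (14) yields

$$\|\boldsymbol x_0-\mathbb 1\otimes\bar{\boldsymbol x}_0-c\boldsymbol d\|_{\rm ms}\le Cc\epsilon.\tag{20}$$

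Along any schedule, the right side of (15) is $O(\mu+c^3)$ and tends to zero. It therefore suffices to prove the remaining limit statements for $\bar{\boldsymbol x}_0$.

## Appendix B: Proofs of Theorem 2 and Proposition 1

### A. The Displaced Problem

**Lemma 2.** *Let $F=J/\kappa+Q_c$. Along any schedule with $\liminf\kappa>0$,*

$$\mathbb EF(\bar{\boldsymbol x}_0)-\min F\to0.$$

*Proof.* Here $\epsilon=O(c)$. Let $y$ minimize $F$. Since $F(y)\le F(w^\star)=O(1)$, we have $Q_c(y)=O(1)$ and $\|y\|=O(\sqrt\kappa)$.

Put $\boldsymbol s=\mathbb 1\otimes(\bar{\boldsymbol x}_0-y)$. By (18), $\bar{\boldsymbol x}_1=\bar{\boldsymbol x}_0-\bar{\boldsymbol g}_1$. Stationarity of $\mathbb E\|\bar{\boldsymbol x}_i-y\|^2$ and (19) then give

$$\mathbb E\langle\boldsymbol g_1,\boldsymbol s\rangle=\tfrac N2\,\mathbb E\|\bar{\boldsymbol g}_1\|^2=O(c^4).$$

Use convexity of $\mathcal J$ and $q$, and divide by $c^3=\mu\kappa$, to obtain

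$$\frac{\mathbb E\mathcal J(\boldsymbol x_0)}\kappa+\frac{\mathbb Eq(\boldsymbol z_1)}{c^2}\le\frac{\mathbb E\mathcal J(\boldsymbol x_0-\boldsymbol s)}\kappa+\frac{\mathbb Eq(\boldsymbol z_1-\boldsymbol s)}{c^2}+O(c).\tag{21}$$

By (19), (20) and the Lipschitz continuity of $\nabla\mathcal J$,

$$\mathbb E\mathcal J(\boldsymbol x_0)=\mathbb EJ(\bar{\boldsymbol x}_0)+O(c\sqrt\kappa),\qquad\mathbb E\mathcal J(\boldsymbol x_0-\boldsymbol s)=J(y)+O(c\sqrt\kappa).$$

The same estimates show that $\boldsymbol z_1-\boldsymbol s$ is within $O(c^2)$ of $\mathbb 1\otimes y+c\boldsymbol d$ in the norm $\|\cdot\|_{\rm ms}$. By (4), the right side of (21) is therefore $F(y)+o(1)$. In particular, $c^{-2}\mathbb Eq(\boldsymbol z_1)$ is bounded.

It remains to account for the dependence between $\bar{\boldsymbol x}_0$ and $\boldsymbol d$. The truncation $\boldsymbol d^{(n)}=-\sum_{-n<j\le0}\boldsymbol\Phi_{0,j}r$ is independent of $\bar{\boldsymbol x}_{-n}$, and

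$$\|\boldsymbol d-\boldsymbol d^{(n)}\|_{\rm ms}\le C\rho^n,\qquad\|\bar{\boldsymbol x}_0-\bar{\boldsymbol x}_{-n}\|_{\rm ms}\le Cnc^2.$$

Thus $\boldsymbol z_1$ is within $C(nc^2+c\rho^n)$ of $\mathbb 1\otimes\bar{\boldsymbol x}_{-n}+c\boldsymbol d^{(n)}$. The latter has the same law as $\mathbb 1\otimes\boldsymbol x'+c\boldsymbol d^{(n)}$, where $\boldsymbol x'$ is a copy of $\bar{\boldsymbol x}_0$ independent of all the matrices. Apply (4) once to this approximation and once more to restore $\boldsymbol d$. This gives

$$\Big|\sqrt{c^{-2}\,\mathbb Eq(\boldsymbol z_1)}-\sqrt{\mathbb EQ_c(\bar{\boldsymbol x}_0)}\Big|\le C(nc+\rho^n).$$

With $n=\lceil c^{-1/2}\rceil$, the left side of (21) is $\mathbb EF(\bar{\boldsymbol x}_0)+o(1)$. ∎

### B. Passage to the Limit

*Part (a).* The function $F$ is $(N\nu/\kappa)$-strongly convex, so Lemma 2 gives $\mathbb E\|\bar{\boldsymbol x}_0-y\|^2\to0$. The minimizers $y$ are bounded. Let $y_\infty$ be a cluster point, and let $w_c$ be a recovery sequence for any $w\in\mathbb S$. Along the corresponding subsequence,

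$$J(y_\infty)/\tau+Q(y_\infty)\le\liminf F(y)\le\lim F(w_c)=J(w)/\tau+Q(w).$$

Hence $y_\infty$ is the unique minimizer of $J+\tau Q$.

*Part (b).* Put $Q_*=\inf Q$. Recovery sequences show that $\limsup\min F\le Q_*$. Since $Q_c\le F$, Lemma 2 and Markov's inequality give

$$\Pr\big(Q_c(\bar{\boldsymbol x}_0)>Q_*+\delta\big)\to0\quad\text{for every }\delta>0.\tag{22}$$

If $\mathbb K$ is compact and disjoint from $\arg\min Q$, then

$$\liminf\ \inf_{\mathbb K}Q_c\ge\min_{\mathbb K}Q>Q_*.\tag{23}$$

Thus $\Pr(\bar{\boldsymbol x}_0\in\mathbb K)\to0$. Applying this to a small closed neighborhood of $\mathbb K$ proves (8).

Finally, suppose that $\arg\min Q$ is nonempty and bounded, and fix $\delta'>0$. Inequality (23) holds on the compact set of points at distance exactly $\delta'$ from $\arg\min Q$. Let $w_c$ be a recovery sequence for a minimizer of $Q$. For small $c$, the segment from $w_c$ to any point at distance at least $\delta'$ crosses that set. By convexity, every such point eventually satisfies $Q_c>Q_*+\delta$ for a fixed $\delta>0$. Now (22) gives the last assertion. ∎

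### C. Proof of Proposition 1

Let $Q$ be any subsequential epi-limit, and let $w$ lie in the relative interior of $\mathbb S$. Write $\Gamma(u)=\sum_k\mathbb E\phi_k(w;u+\boldsymbol d_k)$. Since $q_k(w+h)\le\frac12\|h\|^2$, dominated convergence and (4) show that

$$Q_c(w+cu_c)\to\Gamma(u)\quad\text{whenever }u_c\to u.$$

In particular, $Q(w)\le\inf\Gamma$.

Conversely, let $w_c$ be a recovery sequence for $w$. By (4), $P(w_c)-\min P=O(c^2)$. Quadratic growth gives $w_c=s_c+cu_c$ with $s_c\in\mathbb S$ and $u_c$ bounded. Pass to a subsequence along which $u_c\to u$.

Because $s_c\to w$ and $w$ is relatively interior, we can write $w=(1-t_c)s_c+t_cs_c'$ with $s_c'\in\mathbb S$ and $0\le t_c\to0$. By convexity,

$$Q_c(w+cu_c)\le(1-t_c)\,Q_c(w_c)+t_c\,Q_c(s_c'+cu_c).$$

The last value of $Q_c$ is bounded, so $\Gamma(u)\le Q(w)$. This proves (6).

A lower semicontinuous convex function with domain $\mathbb S$ is determined by its values on the relative interior of $\mathbb S$. All subsequential limits therefore coincide. ∎

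## Appendix C: Proofs of Theorems 3(a) and 4(a)

### A. A Stability Criterion

**Lemma 3.** *Suppose that, for all small $c$, the cost-free recursion*

$$\boldsymbol y_i=\boldsymbol{\mathcal A}_i(\boldsymbol y_{i-1}-c\nabla p(\boldsymbol y_{i-1}))\tag{24}$$

*has a solution that is jointly stationary with $\{\boldsymbol A_i\}$ and satisfies $\|\boldsymbol y_0-\mathbb 1\otimes w^\star\|_{\rm ms}\to0$ as $c\to0$. Then the estimates converge to $w^\star$ along every schedule.*

*Proof.* Stationarity and nonexpansiveness give

$$\mathbb E\|\boldsymbol x_0-\boldsymbol y_0\|^2\le\mathbb E\|\boldsymbol x_0-\boldsymbol y_0-\mu\nabla\mathcal J(\boldsymbol x_0)\|^2.$$

Expanding the square and using convexity and (19), we get

$$\mathbb E\mathcal J(\boldsymbol x_0)-\mathbb E\mathcal J(\boldsymbol y_0)\le\tfrac\mu2\,\mathbb E\|\nabla\mathcal J(\boldsymbol x_0)\|^2=O(\mu+c^3).$$

Hence $\limsup\mathbb E\mathcal J(\boldsymbol x_0)\le J(w^\star)$, and $\boldsymbol x_0$ is bounded in mean square.

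Every subsequence therefore has a further subsequence along which $\boldsymbol x_0$ converges in law, together with its mean. By (19) and (20), the limit has the form $\mathbb 1\otimes\boldsymbol s$ with $\nabla q(\mathbb 1\otimes\boldsymbol s)=0$, so $\boldsymbol s\in\mathbb S$ almost surely. Along this subsequence, strong convexity and the optimality of $w^\star$ on $\mathbb S$ give

$$\tfrac\nu2\limsup\mathbb E\|\boldsymbol x_0-\mathbb 1\otimes w^\star\|^2\le-\nabla J(w^\star)^{\mathsf T}(\mathbb E\boldsymbol s-w^\star)\le0.\qquad∎$$

### B. Uniform Networks

For a distance penalty, the points $w^\star+tr_k$ with $t\ge-1$ all have the same projection onto $\mathbb W_k$. Hence $\nabla p_k(w^\star+tr_k)=(1+t)r_k$. On a uniform network, $\boldsymbol{\mathcal A}_ir=\boldsymbol\gamma_ir$ and $|\boldsymbol\gamma_i|\le1$. Define

$$\boldsymbol t_i=-c\sum_{n\ge0}(1-c)^n\,\boldsymbol\gamma_i\cdots\boldsymbol\gamma_{i-n}.$$

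Then $|\boldsymbol t_i|\le1$ and $\boldsymbol t_i=\boldsymbol\gamma_i((1-c)\boldsymbol t_{i-1}-c)$. Therefore $\boldsymbol y_i=\mathbb 1\otimes w^\star+\boldsymbol t_ir$ solves (24). Assumption 3 gives $\|\boldsymbol t_0\|_{\rm ms}=O(c)$, and Lemma 3 proves Theorem 3(a). ∎

### C. Deterministic Networks

Assume (9), so that $\mathbb S(z)\ne\emptyset$ for small $z$. For $w\in\mathbb S(z)$, let $R(z)=\nabla p(\mathbb 1\otimes w+z)$. Its blocks sum to zero, so (3) gives

$$\|R(z)-R(z')\|^2\le\langle R(z)-R(z'),z-z'\rangle.$$

Thus $R(z)$ does not depend on the choice of $w$, and $R$ is nonexpansive.

Let $B$ be the matrix in (5), which is now deterministic. For small $c$, the map $z\mapsto-c(B\otimes I_M)R(z)$ is a contraction of a small ball about the origin. It has a fixed point $z_c=O(c)$. Let $w_c$ be the point of $\mathbb S(z_c)$ nearest to $w^\star$. Since $B=A^{\mathsf T}(\Pi+B)$, the vector $\mathbb 1\otimes w_c+z_c$ is a fixed point of (24). It tends to $\mathbb 1\otimes w^\star$ by (9), so Lemma 3 applies.

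It remains to verify (9) in the listed cases.

*Bounded $\mathbb S$.* Here $P$ is coercive. By Fact 2, so is $w\mapsto p(\mathbb 1\otimes w+z)$, locally uniformly in $z$. The map $\mathbb S(\cdot)$ therefore has nonempty compact values and is upper semicontinuous. This proves (9) when $\mathbb S$ is a singleton. Fort's theorem [15] states that an upper semicontinuous map with nonempty compact values in a metric space is lower semicontinuous outside a meager set. At every point of lower semicontinuity, (9) holds for the translated problem.

*Polyhedra.* Projections onto polyhedra are piecewise affine. Hence $q_k(w^\star+h)=\varphi_k(h)$ for small $h$, where $\varphi_k\ge0$ is convex, differentiable, and a quadratic form on each of finitely many polyhedral cones covering $\mathbb R^M$.

A quadratic function bounded below on a polyhedron attains its minimum there [16]. Thus $\sum_k\nabla\varphi_k(u+z_k)=0$ has a solution $u$ for every $z$. The solution pairs $(z,u)$ form a finite union of polyhedral cones.

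Hoffman's inequality [17] bounds the distance to a nonempty polyhedron $\{u:Hu\le b\}$ by a multiple of the constraint violation, with a constant depending only on $H$. Applied at $u=0$ in each cone, it provides a solution with $\|u\|\le C\|z\|$. For small $z$, we then have $w^\star+u\in\mathbb S(z)$, which proves (9). ∎
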